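# ON THE BEST EFFICIENCY INDEX OF QUANTUM ITERATIVE PROCESSES FOR NONLINEAR SYSTEMS OF FINITE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a simple solution of $N$ equations in $N$ unknowns can be approximated locally when the equations are evaluated in quantum superposition. Only evaluations are counted, their precision is unrestricted, and an evaluation may apply any unitary operator that depends on the value.

If one component is evaluated at a time, the highest order attainable with $T$ evaluations on systems with Lipschitz derivative is exactly $2^{\lfloor T/N\rfloor}$. Newton's method attains it. Any higher, fixed, finite smoothness improves the logarithm of the efficiency index by at most a factor $1+O(1/\ln N)$.

If all components are evaluated at once, then for fixed finite smoothness the logarithm of the best index is $(2\ln N+O(\ln\ln N))/N$. To first order, this is twice the classical value.

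*Key words and phrases.* Efficiency index, multipoint process, Newton's method, Kantorovich conditions, quantum query complexity.

## 1. INTRODUCTION

Our subject is the number of evaluations needed to approximate a simple solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^N\to\mathbb R^N$ has a Lipschitz derivative and a good starting point is available.

A process of order $p$ that uses $T$ evaluations per step has efficiency index $p^{1/T}$. The work needed for high accuracy is inversely proportional to the logarithm of this index. Counted in scalar evaluations, Newton's method has index $2^{1/(N^2+N)}$. Ezquerro and Hernández [10] obtained the larger index $3^{1/(N^2+2N)}$ with the Newton–Chebyshev-type method (NCTM):
$$
\begin{aligned}
z_n&=x_n-\theta F'(x_n)^{-1}F(x_n),\qquad 0<\theta\le1,\\
x_{n+1}&=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(z_n)\big).
\end{aligned}
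$$
Argyros and Hilout [1] refined its analysis under Kantorovich-type conditions. Like the methods of Shamanskii [14] and Brent [5], it gains by using an expensive derivative more than once.

The question behind these papers is how far Newton's index can be exceeded under Newton's hypotheses. We answer it for quantum processes, which include all classical finite-precision ones. Jordan [12] showed that a gradient costs one quantum evaluation, so the reason for freezing the derivative has to be reconsidered. Superposition might also yield more than gradients, and the main work is to bound what it yields.

In the model of Section 2, and for a fixed finite smoothness, Theorem 3.5 gives two answers.

* With component evaluations, Newton's method has index $2^{1/N}$. This is exactly optimal when the derivative is only Lipschitz. Under higher smoothness, its logarithm is still asymptotically optimal as $N\to\infty$.
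* With evaluations of the whole operator, the best index is $N^{(2+o(1))/N}$. This rate is reached by a frozen multipoint process that spends about $N/2$ evaluations on the derivative and never learns all of it.

The recent order bounds of Colbrook [8] and Castro Marín [6] concern classical deterministic methods. They perturb the function without changing its data at the evaluation points. A quantum process has no single list of such points. Quantum versions of Newton's method appear in [9], [15], where the aim is to reduce the cost of linear algebra by amplitude encoding. The closest lower bound we know is that of Childs, Hung and Li [7] for linear systems over finite fields. Further comparisons are made in Remark 3.6.

## 2. CONVERGENCE ANALYSIS FOR TWO QUANTUM PROCESSES

Fix $K>1$ and an integer $r\ge2$. Let $\mathcal F_r(\eta)$ consist of the maps $F\in C^{r-1}(\mathbb R^N,\mathbb R^N)$ such that $F,F',\dots,F^{(r-1)}$ are $K$-Lipschitz and
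$$\|F'(0)^{-1}\|\le K,\qquad |F(0)|\le\eta .\tag{2.1}$$
For small $\eta$, Kantorovich's theorem gives a locally unique zero $x^*=O(\eta)$. The case $r=2$ is the Lipschitz hypothesis used in [1], [10].

A *quantum process* starts from a fixed state in a separable Hilbert space $\mathcal H$. It alternates evaluations with unitary operators independent of $F$. A final measurement selects an output $z$ from a finite subset of $\mathbb R^N$.

A *vector evaluation* is specified by a finite set of labels $x\in\mathbb R^N$, an orthogonal decomposition $\mathcal H=\bigoplus_x\mathcal H_x$, and Borel maps $U_x$ from $\mathbb R^N$ to the unitary operators on $\mathcal H_x$. It applies
$$\bigoplus_x U_x(F(x)).\tag{2.2}$$
A *component evaluation* has labels $(x,j)$ and applies $\bigoplus_{x,j}U_{x,j}(F_j(x))$.

Thus an evaluation runs the program for $F$ or $F_j$, uses the result, and runs the program backwards. The usual oracle, which adds a rounded value to a register, is a special case. All the data may change from step to step. Intermediate measurements and random choices are included by deferring measurement.

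Let $p_c(T)$ be the supremum of the exponents $p$ with the following property. For every sufficiently small $\eta$, some process with $T$ component evaluations satisfies
$$\Pr\big(|z-x^*|\le\eta^p\big)\ge 2/3\qquad\text{for all }F\in\mathcal F_r(\eta).$$
Define $p_v(T)$ in the same way for vector evaluations. The best efficiency indices are
$$E_c=\limsup_{T\to\infty}p_c(T)^{1/T},\qquad E_v=\limsup_{T\to\infty}p_v(T)^{1/T}.\tag{2.3}$$

We need a variant of Jordan's algorithm, in which the function to be differentiated is chosen after the value has been seen.

**Lemma 2.1.** *Let $F\in\mathcal F_2(1)$, $|x|\le1$ and $\delta>0$. Let $y(\cdot)$ assign a unit vector to each point of $\mathbb R^N$. With probability at least $1-\delta$, one vector evaluation gives a point $f$ within $\delta$ of $F(x)$ and a point within $\delta$ of $F'(x)^Ty(f)$.*

*Likewise, one component evaluation gives $F_j(x)$ and $\nabla F_j(x)$ within $\delta$.*

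**Proof.** Take a cubic grid of mesh $\delta/N$. Shift it diagonally by a random multiple of $\delta/(NL)$, modulo the mesh, where $L$ is a large integer. With probability at least $1-2N/L$, the value $F(x)$ is at distance at least $\delta/(2NL)$ from all cell boundaries.

Prepare the uniform superposition of the labels $x+hb$, $b\in\{0,\dots,M-1\}^N$. Let the evaluation record the centre $f$ of the cell containing $F(x+hb)$ and apply the phase
$$\exp\Big(\frac{2\pi i}{8Kh}\,y(f)\cdot F(x+hb)\Big).$$
For small $h$, the point $f$ does not depend on $b$. Up to a common factor, the phase is then
$$\exp\Big(\frac{2\pi i}{8K}\,b\cdot F'(x)^Ty(f)+O(hM^2)\Big).$$
Without the error term, the inverse discrete Fourier transform in $b$ returns $F'(x)^Ty(f)$ within $O(M^{-1/2})$, with probability $1-O(M^{-1/2})$. Choose $L$ and $M$ large, and then $h$ small. For a component, use a one-dimensional grid and $y=1$. $\square$

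The *quantum Newton method* (QNM) is Newton's method with $F(x_n)$ and $F'(x_n)$ obtained from $N$ component evaluations.

One cycle of the *quantum multipoint method* (QMM), with parameter $j\ge1$, is defined as follows. Write $A=F'(x_0)$. All quantities stand for their computed approximations.

1. Evaluate $F(x_0)$.
2. For $i=1,\dots,\lceil N/2\rceil$, choose a unit vector $v_i$ orthogonal to $v_l$ and $A^Ty_l$ for all $l<i$. Make one vector evaluation at $x_0+\delta v_i$, and obtain $Av_i$ as a difference quotient. If $i\le\lfloor N/2\rfloor$, obtain $A^Ty_i$ from the same evaluation. Here $y_i$ is a unit vector orthogonal to $y_l$ $(l<i)$ and to $Av_l$ $(l\le i)$.
3. Complete $V=(v_i)$ and $Y=(y_i)$ to orthogonal matrices $[V\ V_1]$ and $[Y_1\ Y]$. Put
$$H=V(Y_1^TAV)^{-1}Y_1^T+V_1(Y^TAV_1)^{-1}Y^T.\tag{2.4}$$
4. Compute $x_{i+1}=x_i-HF(x_i)$ for $0\le i<2j$.

Each choice in step 2 imposes fewer than $N$ linear conditions, so it is possible. Formula (2.4) uses only $AV$ and $Y^TA$. The cycle costs $\lceil N/2\rceil+2j$ vector evaluations.

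**Theorem 2.2.** *For every $r\ge2$:*

*(a) $p_c(T)\ge2^{\lfloor T/N\rfloor}$;*

*(b) $p_v\big(s(\lceil N/2\rceil+2j)\big)\ge(j+1)^s$ for all $s,j\ge1$.*

**Proof.** Let $\delta$ be a sufficiently high power of $\eta$, and use Lemma 2.1 with accuracy $\delta^2$. With probability tending to one, all values and derivative data have error $O(\delta)$. Part (a) then follows from the quadratic convergence of Newton's method.

For (b), we have $y_l^TAv_i=O(\delta)$ for all $l,i$. This holds by the choice of $v_i$ if $l<i$, and by the choice of $y_l$ otherwise. Hence
$$[Y_1\ Y]^TA\,[V\ V_1]=\begin{pmatrix}A_{11}&A_{12}\\O(\delta)&A_{22}\end{pmatrix}.$$
The diagonal blocks are square, and their inverses are bounded because $A^{-1}$ is. Therefore
$$I-HA=-VA_{11}^{-1}A_{12}V_1^T+O(\delta),\qquad (I-HA)^2=O(\delta).$$
The errors $e_i=x_i-x^*$ satisfy
$$e_{i+1}=\big(I-HA+O(|e_0|+|e_i|)\big)e_i+O(\delta).$$
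It follows that $|e_{i+2}|=O(|e_0||e_i|+\delta)$, and so $|e_{2j}|=O(|e_0|^{j+1}+\delta)$. Repeating the cycle $s$ times proves (b). $\square$

## 3. OPTIMALITY ANALYSIS FOR (QNM) AND (QMM)

For $D\ge1$, identify the polynomial maps $\mathbb R^N\to\mathbb R^N$ of degree at most $D$ with their coefficient vectors. Every such map $G$ near the identity has exactly one zero $c(G)$ in the unit ball, and this zero depends smoothly on $G$. Fix a compact neighbourhood $\mathcal N$ of the identity inside the open region where this holds.

The first lemma reduces the problem to a single scale. It uses the hybrid argument of [3].

**Lemma 3.1.** *Fix one type of evaluation, integers $D,w\ge1$, and numbers $\alpha>r$, $\gamma>1$. Let $G$ be uniformly distributed on a cube of side $2R^\alpha$ contained in $\mathcal N$.*

*Assume that a process with at most $w-1$ evaluations of $G$ outputs a point within $R^\gamma$ of $c(G)$ with probability $o(1)$ as $R\to0$, uniformly over processes and cubes.*

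*Then the corresponding order $p=p_c$ or $p=p_v$ satisfies*
$$p(Jw-1)\le\gamma^J/2\qquad(J\ge1).\tag{3.1}$$

**Proof.** Put $R_1=\eta^{1/2}$ and $R_{a+1}=R_a^\gamma$. Let $\chi$ be smooth, supported in $B(0,1)$, and equal to one on $B(0,1/2)$. Let $\Gamma_1,\dots,\Gamma_J$ be independent polynomial maps whose coefficients are independent and uniform in $[-1,1]$. Starting from $G^0=F^0=\mathrm{id}$, define
$$G^a=G^{a-1}+R_a^\alpha\Gamma_a,\qquad c_a=c(G^a),\qquad F^a=F^{a-1}+\chi\Big(\frac{\cdot-c_{a-1}}{R_a}\Big)R_a^\alpha\Gamma_a .$$
Since $c_a-c_{a-1}=O(R_a^\alpha)$, we have for small $\eta$
$$B_a:=\overline B(c_a,R_{a+1})\subset B(c_{a-1},R_a/2).$$
By induction, $F^a=G^a$ on $B_a$. The map $F=F^J$ agrees with $F^a$ outside $B_a$. Because $\alpha>r\ge2$, the $C^r$ norm of $F-\mathrm{id}$ tends to zero, and $|F(0)|\le\eta$. Thus $F\in\mathcal F_r(\eta)$, and its zero is $c_J$.

Consider a process with $Jw-1$ evaluations. In a modified run, answer evaluation $t$ with $F^a$, where $a=\lceil t/w\rceil$. Let $q_t$ be the probability that its label, if measured just before that evaluation, gives a point of $B_a$. Let $q_{Jw}$ be the probability that the modified output lies in $B_J$.

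Condition on $\Gamma_1,\dots,\Gamma_{a-1}$. The state after $(a-1)w$ evaluations is then fixed. An evaluation of $F^a$ is an evaluation of $G^a$ with different maps $U$. The hypothesis therefore gives $\mathbb Eq_t=o(1)$ for all $t\le Jw$.

By telescoping, the final states of the true and modified runs differ in norm by at most $2\sum_{t<Jw}q_t^{1/2}$. So the true output lies in $B_J$ with average probability $o(1)$. Since $R_{J+1}=\eta^{\gamma^J/2}$, this proves (3.1). $\square$

The next lemma plays the part of the polynomial method [2], [7] over the real numbers. Its constant does not depend on the number or size of the summands, which is why arbitrary precision can be allowed. The inversion formula in the proof goes back to Gårding [11].

**Lemma 3.2.** *Let $k,m\ge1$ be integers, $n=k+2m$, and $0<\varepsilon<1$. Let $P:\mathbb R^{n\times n}\to[0,1]$ be a finite sum of bounded Borel functions of the form $M\mapsto g_i(MU_i)$, with $U_i\in\mathbb R^{n\times k}$.*

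*Assume that $P(M)=0$ whenever the least singular value of $M$ exceeds $\varepsilon$. Then*
$$\int_{\|M\|\le\rho}P(M)\,dM\le C(n,\rho)\,\varepsilon^{n-k+1}.\tag{3.2}$$

**Proof.** We use Frobenius norms. We may take the $g_i$ real and the columns of each $U_i$ orthonormal. The average of $P(OMO')$ over orthogonal $O,O'$ has the form $\bar P(M^TM)$, where
$$\bar P(\Sigma)=\mathbb E_U\,g(U^T\Sigma U).\tag{3.3}$$
Here $U$ is a uniformly random orthonormal $k$-frame, and $g$ is a bounded Borel function of the eigenvalues of its argument. We have $0\le\bar P\le1$, and $\bar P(\Sigma)=0$ for $\Sigma\succ\varepsilon^2I$.

On symmetric $k\times k$ matrices, define a differential operator $\mathcal D$ with constant coefficients by
$$\mathcal De^{-\operatorname{tr}\Theta S}=\pi^{-km}(\det\Theta)^me^{-\operatorname{tr}\Theta S}.$$
For smooth, compactly supported $\varphi$,
$$\int_{\mathbb R^{k\times2m}}(\mathcal D\varphi)(S+YY^T)\,dY=\varphi(S).\tag{3.4}$$
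Indeed, for $e^{-\operatorname{tr}\Theta S}$ with $\operatorname{Re}\Theta=I$ this is a Gaussian integral. Fourier inversion of $e^{\operatorname{tr}S}\varphi(S)$ gives the general case.

For $\lambda\ge0$ we deduce
$$\int_{\mathbb R^{k\times n}}\bar P(X^TX+\lambda I)\,(\mathcal D\varphi)(XX^T)\,dX=\int_{\mathbb R^{k\times k}}g(ZZ^T+\lambda I)\,\varphi(ZZ^T)\,dZ.\tag{3.5}$$
To see this, insert (3.3), rotate $U$ to the first $k$ coordinate vectors, and write $X=[Z\ Y]$. The matrices $Z^TZ$ and $ZZ^T$ have the same eigenvalues, and (3.4) performs the integration in $Y$.

Recall that for $q\ge k$ the map $X\mapsto XX^T$ sends Lebesgue measure on $\mathbb R^{k\times q}$ to a multiple of $(\det S)^{(q-k-1)/2}dS$ on $S\succ0$. For $\lambda=2\varepsilon^2$, the left side of (3.5) vanishes for every $\varphi$. Hence
$$g(S)=0\quad\text{for almost every }S\succ2\varepsilon^2I.\tag{3.6}$$

Choose a smooth, compactly supported $\zeta\ge0$ equal to one on $[0,\rho^2]$. Use (3.3) and integrate out the last $2m$ columns of $M$. This gives
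$$\int P(M)\zeta(\|M\|^2)\,dM=\int_{S\succ0}g(S)(\det S)^{m-1/2}\psi(S)\,dS,\tag{3.7}$$
where $\psi$ can be taken smooth and compactly supported, and depends only on $n,k,\zeta$.

By (3.6), only matrices with $\det S\le C_0\varepsilon^2$ contribute. Choose a smooth, compactly supported $\beta$ equal to one on $[0,C_0]$, and put
$$\varphi(S)=(\det S)^m\,\beta(\varepsilon^{-2}\det S)\,\psi(S).$$
Then (3.7) is a constant multiple of (3.5) with $\lambda=0$. So it is at most
$$C\int_{\mathbb R^{k\times n}}|(\mathcal D\varphi)(XX^T)|\,dX.$$

For $S_0\succ0$ we have the following identity, which is checked on exponentials:
$$(\det S_0)^m(\mathcal D\varphi)(S_0)=\mathcal D\big[S\mapsto\varphi(S_0^{1/2}SS_0^{1/2})\big](I).$$
On the support of $\varphi$, both $S_0$ and $\varepsilon^{-2}\det S_0$ are bounded. The right side is therefore $O((\det S_0)^m)$, uniformly in $\varepsilon$. Thus $|\mathcal D\varphi|\le C$ on the positive cone.

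It remains to bound the volume of $\{X:\|X\|\le C,\ \det XX^T\le C\varepsilon^2\}$. For a standard Gaussian $X$, the number $(\det XX^T)^{1/2}$ is a product of independent chi variables with $n,n-1,\dots,n-k+1$ degrees of freedom. The last is at most $t$ with probability $O(t^{n-k+1})$. The others have finite negative moments of order $n-k+1$. The volume is therefore $O(\varepsilon^{n-k+1})$. $\square$

**Lemma 3.3.** *For $L\in\mathbb R^{N\times(N+1)}$, let $G_L(x)=L\hat x$, where $\hat x=(x,1)$. Consider a process with $t\le N/2-1$ vector evaluations of $G_L$, and let $s(L)$ be the probability that its output satisfies $|L\hat z|\le\varepsilon|\hat z|$. Then, for $0<\varepsilon<1/2$,*
$$\int_{\|L\|\le\rho}s(L)\,dL\le C(N,\rho)\,\varepsilon^{N-2t-1}.\tag{3.8}$$

**Proof.** Append a row $a^T$ to $L$ to form a square matrix $M$ of size $n=N+1$. Put
$$P(M)=\sum_z\Pr{}_L(z)\,\mathbf 1\{|M\hat z|\le2\varepsilon|\hat z|\}.$$
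This function takes values in $[0,1]$, and it vanishes if the least singular value of $M$ exceeds $2\varepsilon$.

Expand the final state over sequences of labels. Each term depends on $t$ products $L\hat x$. So $P$ is a finite sum of bounded Borel functions, each depending on at most $2t+1$ products of $M$ with fixed vectors. Apply Lemma 3.2 with $k\in\{2t+1,2t+2\}$ chosen so that $n-k$ is even.

For each $z$, the rows with $|a|\le1$ and $|a\cdot\hat z|\le\varepsilon|\hat z|$ have volume at least $c\varepsilon$. Hence $c\varepsilon\int s\le C\varepsilon^{n-k+1}$, and $n-k\ge N-2t-1$. $\square$

For component evaluations we need a different tool. It is a real analogue of pointer chasing [13], proved by examining the oracle in the Fourier basis, as in [16].

Call a random element of a Euclidean space *standard* if its density is $g^2$. Here $g$ is a fixed real Schwartz function of $L^2$ norm one whose Fourier transform is supported in the unit ball.

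Level $1$ consists of a standard vector $b\in\mathbb R^n$. For $2\le a\le m$, level $a$ consists of standard symmetric $n\times n$ matrices $B_{a,1},\dots,B_{a,n}$. All these are independent. Put
$$u_1=b,\qquad u_a=\big(u_{a-1}^TB_{a,i}\,u_{a-1}\big)_{i=1}^n.\tag{3.9}$$

**Lemma 3.4.** *Consider a quantum process whose queries are addressed, in a prescribed order, to $b$ or to single matrices $B_{a,i}$. Assume:*

*(i) a query to $B$ has the form $\bigoplus_xU_x(\operatorname{tr}BZ_x)$, with finitely many symmetric $Z_x$ of rank at most $D$;*

*(ii) each matrix receives at most $q$ queries, and $Dq<n$;*

*(iii) the run consists of $m$ consecutive periods, and level $a$ is not queried in period $a$.*

*Let an arbitrary final measurement output an affine hyperplane. Then this hyperplane passes within $\tau$ of $u_m$ with probability at most $\omega_m(\tau)$. The function $\omega_m$ depends only on $n$ and $m$, and $\omega_m(\tau)\to0$ as $\tau\to0$.*

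**Proof.** We use induction on $m$. For $m=1$ the output is independent of $b$, so we may take $\omega_1(\tau)=C\tau$.

Let $m\ge2$. Fix the levels below $m$, and write $u=u_{m-1}$ and $B_i=B_{m,i}$. Let $\phi(B)$ be the state after period $m-1$, and put
$$\Psi(B)=\phi(B)\prod_ig(B_i).$$
This is a unit vector in $L^2(dB;\mathcal H)$. By (iii), the rest of the run is a measurement on $\mathcal H$ that does not depend on $B$.

Expand $\phi$ over sequences of labels. Each term depends on $B_i$ only through at most $q$ numbers $\operatorname{tr}B_iZ_x$. On the support of its Fourier transform, the variable $\mu_i$ dual to $B_i$ lies in the span of these $Z_x$. By (ii), it is a singular matrix. Consequently, on the support of $\widehat\Psi$, each $\mu_i$ is within distance one of a singular matrix. We can therefore choose unit vectors $\nu(\mu_i)$, in a Borel way and independently of the lower levels, with
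$$|\mu_i\,\nu(\mu_i)|\le1.\tag{3.10}$$

For $\theta>0$, obtain $\Psi'$ by restricting $\widehat\Psi$ to the set where $|\nu(\mu_i)\cdot u|>\theta$ for all $i$. Averaging over the lower levels, we claim that
$$\mathbb E\|\Psi-\Psi'\|^2\le n\,\omega_{m-1}(\theta).\tag{3.11}$$
Indeed, a process for $m-1$ levels can hold $B$ in a register with initial state $\prod_ig(B_i)$ and answer the level-$m$ queries itself. After $m-1$ periods its state is $\Psi$. It then measures $\mu_i$ and outputs the hyperplane $\nu(\mu_i)^\perp$. The induction hypothesis, applied for each $i$, gives (3.11).

Suppose that $\mu$ and $\mu'$ both belong to the restricted support, and that $\mu_i-\mu_i'=s_iuu^T$. By (3.10),
$$|s_i|\theta^2\le|\nu(\mu_i)^T(\mu_i-\mu_i')\nu(\mu_i')|\le2.\tag{3.12}$$

Let $\sigma$ be the joint law of the output and $u_m$ in the state $\Psi'$. It is a positive measure of mass at most one. Multiplication by $e^{is\cdot u_m}$ translates $\mu_i$ by $s_iuu^T$, while the measurement acts only on $\mathcal H$. So, for each Borel set $Z$ of outputs, (3.12) shows that the Fourier transform of $\sigma(Z,\cdot)$ is supported in $[-\Lambda,\Lambda]^n$, where $\Lambda=2/\theta^2$.

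Take a Schwartz function $\kappa$ whose Fourier transform is one on $[-1,1]^n$, and put $\kappa_\Lambda(v)=\Lambda^n\kappa(\Lambda v)$. Convolving in the second variable, we get
$$\sigma=\sigma*\kappa_\Lambda\le\sigma*|\kappa_\Lambda|.$$
The integral of $|\kappa_\Lambda|$ over any slab of width $2\tau$ is at most $C\Lambda\tau$. This bounds the probability of success in the state $\Psi'$.

Together with (3.11), the true probability of success is at most
$$C\tau/\theta^2+2n\,\omega_{m-1}(\theta).$$
Taking $\theta=\tau^{1/3}$ completes the induction. $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $r\ge2$ be fixed, and let evaluations, orders and indices be as in Section 2. Then:*

*(a) If $r=2$, then for all $N\ge1$ and $T\ge0$,*
$$p_c(T)=2^{\lfloor T/N\rfloor},\qquad E_c=2^{1/N}.$$

*(b) For every $r$, as $N\to\infty$,*
$$\ln2\le N\ln E_c\le\ln2+O_r(1/\ln N).$$

*(c) For every $r$, as $N\to\infty$,*
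$$|N\ln E_v-2\ln N|\le2\ln\ln N+O_r(1).$$

**Proof.** The lower bounds follow from Theorem 2.2, with $j=\lceil N/\ln N\rceil$ for (c). For the upper bounds we verify the hypothesis of Lemma 3.1. That lemma then bounds the logarithm of the index by $(\ln\gamma)/w$.

In (a) and (b) we may assume that the components are evaluated in a prescribed order. Indeed, the state after $t$ evaluations is a sum of $N^t$ branches, one for each sequence of component indices. Each branch is reproduced by a process that tests the index before every evaluation and aborts if it is not the prescribed one. By Cauchy–Schwarz, the original probability of success is at most $N^t$ times the sum of the probabilities for these processes. This factor does not depend on $R$.

*Part (a).* Take $D=1$, $w=N$ and $2<\alpha<\gamma$. A prescribed sequence of at most $N-1$ evaluations omits some component $j$. The constant term of $G_j$ is uniform on an interval of length $2R^\alpha$, and it is independent of the output and the other coefficients. Success requires $|G_j(z)|\le CR^\gamma$, so it has probability $O(R^{\gamma-\alpha})$.

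Letting $\alpha,\gamma\to2$ in (3.1), we get $p_c(JN-1)\le2^{J-1}$. Now take $J=\lfloor T/N\rfloor+1$.

*Part (b).* For large $N$, put
$$m=\lfloor\tfrac14\log_2N\rfloor,\quad D=2^m,\quad q=\lceil\sqrt N\rceil,\quad n=Dq+1,\quad \ell=N-m(n+q),$$
$$w=m\ell,\qquad\alpha=r+1,\qquad\gamma=(r+2)2^m,\qquad\lambda=R^{r+2}.$$
Divide the prescribed sequence into $m$ periods of length at most $\ell$. At most $mq$ components are evaluated more than $q$ times in total. Each period omits at least $N-\ell-mq=mn$ of the other components. Hence there are disjoint sets $S_1,\dots,S_m$ of $n$ components each, such that every member is evaluated at most $q$ times and $S_a$ is omitted in period $a$.

We next hide the chain (3.9) in the random map. Let $Q$ be uniform on the given cube, and let $(b,B)$ be independent of $Q$. Index the entries of $b$ by $S_1$ and the matrices of level $a$ by $S_a$. Let $\mathcal T$ denote the Taylor polynomial of degree $D$ at $c(Q)$. Define
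$$
G_j=\begin{cases}
Q_j-\lambda b_j,&j\in S_1,\\
Q_j-\lambda\,\mathcal T\big(Q_{S_{a-1}}^TB_{a,j}\,Q_{S_{a-1}}\big),&j\in S_a,\ a\ge2,\\
Q_j,&\text{otherwise.}
\end{cases}\tag{3.13}
$$
For $(b,B)$ in a bounded set, the map $Q\mapsto G$ differs from the identity by $O(\lambda)$ in $C^1$. It is therefore injective on the cube and has Jacobian $1+O(\lambda)$. It moves points by $O(\lambda)=o(R^\alpha)$. Since the law of $(b,B)$ does not depend on $R$, the law of $G$ differs from the uniform law by $o(1)$ in total variation. So it suffices to bound the probability of success for (3.13).

Condition on $Q$. For $j\in S_a$ with $a\ge2$, the value $G_j(x)$ is a known function of $\operatorname{tr}B_{a,j}Z_x$, where
$$Z_x=\mathcal T\big(Q_{S_{a-1}}Q_{S_{a-1}}^T\big)(x)=\sum_{i=1}^{D}f_i(x)\Big(\sum_{l=1}^{D-i}f_l(x)\Big)^T.$$
Here $f_i$ is the homogeneous part of degree $i$ of $Q_{S_{a-1}}$ at $c(Q)$. The matrix $Z_x$ is symmetric and has rank at most $D$. All the assumptions of Lemma 3.4 therefore hold.

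Restrict to the event $|(b,B)|\le M$. Then $c(G)-c(Q)=O(\lambda)$. By (3.13), the vector $y=Q(c(G))$ satisfies
$$y_{S_1}=\lambda b,\qquad y_j=\lambda\,y_{S_{a-1}}^TB_{a,j}\,y_{S_{a-1}}+O(\lambda^{D+2})\quad(j\in S_a,\ a\ge2).$$
By induction, $y_{S_a}=\lambda^{2^a-1}u_a+O(\lambda^{D+2})$. If $|z-c(G)|\le R^\gamma=\lambda^{2^m}$, it follows that
$$\big|\lambda^{1-2^m}Q_{S_m}(z)-u_m\big|\le C_M\lambda.$$
Let the process output any hyperplane through $\lambda^{1-2^m}Q_{S_m}(z)$. By Lemma 3.4, its probability of success is at most
$$\Pr\big(|(b,B)|>M\big)+\omega_m(C_M\lambda).$$
Letting $R\to0$ and then $M\to\infty$ verifies the hypothesis of Lemma 3.1. Since $N-\ell=O(N^{3/4}\ln N)$, we obtain
$$N\ln E_c\le\frac N\ell\Big(\ln2+\frac{\ln(r+2)}m\Big)=\ln2+O_r(1/\ln N).$$

*Part (c).* Take
$$D=1,\qquad\alpha=r+1,\qquad w=\lfloor N/2-N/\ln N\rfloor,\qquad\gamma=(r+1)(N+1)\ln N.$$
The cube has volume $(2R^\alpha)^{N(N+1)}$, and success implies $|G(z)|\le CR^\gamma$. By Lemma 3.3, the probability of success with at most $w-1$ evaluations is at most
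$$CR^{\gamma(N-2w)-\alpha N(N+1)}.$$
The exponent is positive because $N-2w\ge2N/\ln N$. Lemma 3.1 now gives
$$N\ln E_v\le\frac{N\ln\gamma}{w}=2\ln N+2\ln\ln N+O_r(1).\qquad\square$$

*Remark 3.6.* We set these results beside earlier ones and record their limits.

**Case 1.** *Component evaluations.* The logarithm of the index is about $(\ln3)/N^2$ for (NCTM), and about $(2\ln N)/N^2$ for Brent's methods [5]. For (QNM) it is $(\ln2)/N$. Part (a) shows that, under the Lipschitz hypothesis, no quantum multipoint process has a higher index than Newton's. Part (b) shows that any fixed finite smoothness can change only lower-order terms.

**Case 2.** *Classical vector evaluations.* For a randomized finite decision tree with $t$ evaluations, each term of $P$ in Lemma 3.3 depends on only $t+1$ products. The exponent in (3.8) becomes $N-t-1$, for $t\le N-2$. The proof of (c), with $w=\lfloor N-2N/\ln N\rfloor$, bounds $N$ times the logarithm of the index by $\ln N+O_r(\ln\ln N)$. Shamanskii's method [14] with difference quotients has order $j+1$ for $N+j$ evaluations and matches this bound. So quantum evaluations save a factor that tends to exactly two.

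**Case 3.** *The adding oracle.* Suppose that an evaluation may only add a rounded value to a register. All our upper bounds still apply, and (a) and (b) remain true as stated. Indeed, in Lemma 2.1 take a second uniform register $a\in\{0,\dots,M-1\}$. Phase kickback gives, to any desired accuracy, the phase
$$\exp\big(2\pi i(a+1/h)F_j(x+hb)/(8K)\big).$$
Up to a common factor and an error $O(hM^2)$, this is a plane wave in $(a,b)$ whose frequencies give $F_j(x)$ and $\nabla F_j(x)$.

The method (QMM), however, chooses $y_i$ during an evaluation. For the adding oracle we have therefore shown only that the leading constant in (c) lies between one and two.

**Case 4.** *Linear systems.* Lower bounds linear in $N$ on the number of matrix–vector products were proved for classical algorithms over the reals in [4], and for quantum algorithms over finite fields in [7]. Lemma 3.3 is a quantum bound over the reals at unrestricted precision. It shows that locating the zero of every affine map near the identity, to arbitrarily high accuracy, needs at least $\lfloor N/2\rfloor$ vector evaluations. One cycle of (QMM) with $j=1$ does it with $\lceil N/2\rceil+2$.

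**Case 5.** *Scope.* Lemma 3.1 uses cutoff functions, so the upper bounds do not cover the analytic class. In the definition of order, $\eta\to0$ with $N$ and $T$ fixed. Gates and register sizes are not charged.

## CONCLUSION

For simple solutions of systems of fixed finite smoothness, we determined the logarithm of the best quantum efficiency index to leading order in the dimension, in both evaluation models of Section 2.

With component evaluations, Newton's method is asymptotically optimal, and it is exactly optimal under the Lipschitz hypothesis. With vector evaluations, freezing the derivative still pays. The method (QMM) then reaches the optimal rate, using asymptotically half the evaluations of the best classical process.
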